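\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\cv}{\mathrm{CV}}
\newcommand{\SURE}{\mathrm{SURE}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Var}[1]{\operatorname{Var}\left[#1\right]}
\newcommand{\tran}{^\top}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Variance Limit\\ for Antithetic Cross-Validation}
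\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Liu, Panigrahi and Soloff, which identifies the limiting reducible variance of antithetic Gaussian cross-validation as the perturbation level tends to zero. Earlier proofs rest on auxiliary results about the continuity in norm of functions under Gaussian perturbation. Ours needs no such result: each fold converges almost surely by the fundamental theorem of calculus, and one pointwise bound shows that its square is uniformly integrable.

As in the original statement, the Jacobian only has to be square-integrable at the noise level of the data. That statement omits one tail condition on the prediction function. We show that the reducible variance is infinite at every perturbation level when this condition fails, so our proof covers every case in which the original statement is true.
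\end{abstract}

\section{Introduction}
\label{sec:intro}

A normal observation can be split into independent train and test copies by adding and subtracting Gaussian noise. Averaging the test error over several such splits estimates the prediction error, with a bias that shrinks with the noise added to the train copy. If the splits use independent noise, the variance of the estimate typically diverges as the bias is removed.

\citet{liu2026cross} proposed using noise vectors that sum to zero. Their main theorem says that, for weakly differentiable prediction functions, the variance due to randomization then tends to an explicit finite limit. The limit is easy to guess, because the zero-sum constraint turns the singular part of the estimator into a difference quotient. The work lies in passing to the limit under the expectation, when the derivative is merely square-integrable.

In this paper, we do so by uniform integrability. The resulting proof takes about a page and has no auxiliary lemmas. We first fix notation and compare the argument with the two earlier ones.

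\section{Framework, contributions, and related work}
\label{sec:framework}

\subsection{Overview of the framework}

Let $Y\sim\N(\theta,\sigma^2I_n)$, and let $g:\R^n\to\R^n$ be a measurable prediction function. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The estimand is $\PE(g)=\mathbb{E}\|g(Y)-\widetilde Y\|^2$, with $\widetilde Y$ an independent copy of $Y$.

Fix $K\geq2$. Independently of $Y$, draw jointly normal vectors $\om^{(1)},\ldots,\om^{(K)}$, each with law $\N(0,\sigma^2I_n)$, with cross-covariances $-\sigma^2I_n/(K-1)$. Stacked into one vector, they can be realized as
\begin{equation}\label{eq:scheme}
(\om^{(1)},\ldots,\om^{(K)})=\sigma\sqrt{\tfrac{K}{K-1}}\,(P\otimes I_n)Z,\qquad Z\sim\N(0,I_{nK}),
\end{equation}
where $P$ is the orthogonal projection of $\R^K$ onto the vectors with zero sum. In particular, $\sum_k\om^{(k)}=0$. For $\alpha>0$, the estimator of \citet{liu2026cross} is
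\[
\cv_\alpha=\frac1K\sum_{k=1}^K\left\{\Big\|Y-\frac{\om^{(k)}}{\sqrt\alpha}-g(Y+\sqrt\alpha\,\om^{(k)})\Big\|^2-\frac{\|\om^{(k)}\|^2}{\alpha}\right\}.
\]
Its \emph{reducible variance} is $\EE{\Var{\cv_\alpha\mid Y}}$, and its \emph{irreducible variance} is $\Var{\EE{\cv_\alpha\mid Y}}$. A conditional variance is taken to be $+\infty$ wherever the conditional second moment is infinite.

\subsection{Highlights of the proof}

Write $\ep=\sqrt\alpha$ and let $\om$ be one of the noise vectors. The proof rests on two observations.
\begin{enumerate}
\item \textbf{A crude bound is enough.} A weakly differentiable function can be differentiated along almost every line, so the difference quotient converges almost surely. We therefore only bound the size of a fold, and never estimate its distance from its limit.

\item \textbf{Either the shift is harmless or the factor $1/\ep$ is.} When $Y$ and $\om$ are of moderate size, shifting $Y$ by at most $\ep\om$ changes its density by a bounded factor. Otherwise, $1/\ep$ is bounded by a fixed polynomial in $\|Y\|$ and $\|\om\|$, and the difference quotient can be bounded without the Jacobian.
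\end{enumerate}

\subsection{Related work and contributions}

The result we reprove is Theorem~4.3 of \citet{liu2026cross}; all references to that paper are to its arXiv version. The proof there splits the conditional variance into two variances and a covariance, and expands the main term into four-index sums of double integrals. Each kind of summand is handled by an approximation-to-the-identity result, and seven lemmas are used (B.1, B.2 and D.1--D.5). We take from that paper the difference-quotient form of $\cv_\alpha$ and its pointwise limit for differentiable $g$ (Equations (8) and (9) there).

The closest work, and the simplest earlier proof we know, is that of \citet{chattopadhyay2026optimality}. Their Lemma~A.1 shows that $\cv_\alpha$ converges in $L_2$, and their Lemma~A.2 evaluates the limiting variance for a class of schemes containing \eqref{eq:scheme}. Using $L_2$ convergence as the intermediate goal is their idea, and our last step is the same standard calculation as theirs. They reach this goal through a separate weighted continuity result, their Lemma~A.4, which they apply twice to get
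\[
\mathbb{E}\|g(Y+\ep\om)-g(Y)\|^4\to0,\qquad
\sup_{0\le s\le\ep}\EE{\|\om\|^4\|\nabla g(Y+s\om)-\nabla g(Y)\|_F^2}\to0.
\]
They then transfer these limits to the estimator term by term. They assume moments of both $g$ and $\nabla g$ at an inflated noise level. Our proof dispenses with the continuity lemma, the two displayed limits, the termwise error estimates, and the inflated moment of $\nabla g$.

Moment conditions at an inflated noise level appear earlier in \citet{oliveira2024unbiased}. Their Theorem~2 shows that the conditional mean of a fold converges almost surely to the unbiased risk estimator (SURE) of \citet{stein1981estimation}.

The rest of the paper is arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:variance} contains the whole proof of the variance formula, and deduces the limits of the bias and the irreducible variance.
\item Section~\ref{sec:tail} shows that the tail condition in our statement is necessary, and that an inflated moment of the Jacobian is not. Nothing in Section~\ref{sec:variance} depends on it.
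\item Section~\ref{sec:conclusion} comments on the scope of the argument.
\end{enumerate}

\section{Variance analysis of the antithetic estimator}
\label{sec:variance}

\subsection{Reducible variance}

We work under the hypotheses of \citet[Theorem~4.3]{liu2026cross}.

\begin{assumption}[Weak differentiability and moments]\label{assump:g}
There is a Borel function $\nabla g:\R^n\to\R^{n\times n}$ such that, for almost every $(y,z)\in\R^{2n}$,
\[
g(y+z)-g(y)=\int_0^1\nabla g(y+tz)\,z\rd t.
\]
Moreover, $\mathbb{E}\|g(Y)\|^4<\infty$ and $\mathbb{E}\|\nabla g(Y)\|_F^2<\infty$.
\end{assumption}

Since $g$ is evaluated on data noisier than $Y$, we also need the tail condition
\begin{equation}\label{eq:tail}
\mathbb{E}\|g(Y_\beta)\|^4<\infty\quad\text{for some }\beta>0,\qquad\text{where }Y_\beta\sim\N(\theta,(1+\beta)\sigma^2I_n).\tag{T}
\end{equation}

\begin{theorem}[Reducible variance]\label{thm:main}
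Under Assumption~\ref{assump:g} and \eqref{eq:tail}, as $\alpha\to0$,
\begin{equation}\label{eq:L2}
\cv_\alpha\stackrel{L_2}{\longrightarrow}\cv_0:=\|Y-g(Y)\|^2+\frac2K\sum_{k=1}^K(\om^{(k)})\tran\nabla g(Y)\,\om^{(k)},
\end{equation}
and
\begin{equation}\label{eq:main}
\EE{\Var{\cv_\alpha\mid Y}}\longrightarrow\frac{4\sigma^4}{K-1}\EE{\|\nabla g(Y)\|_F^2+\tr(\nabla g(Y)^2)}.
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:tail} is absent from the original statement, but nothing true is lost by adding it. If Assumption~\ref{assump:g} holds and \eqref{eq:tail} fails, then the left side of \eqref{eq:main} is infinite for every $\alpha>0$ (Proposition~\ref{prop:tail}), while the right side is finite.
\end{remark}

We use two textbook theorems. By \emph{Lebesgue's theorem}, if $f$ is locally integrable on $\R$, then $\ep^{-1}\int_0^\ep f(x+s)\rd s\to f(x)$ as $\ep\downarrow0$ for almost every $x$ \citep[Chapter~3]{folland1999real}. By \emph{Vitali's theorem}, if $\xi_m\to\xi$ almost surely and the $\xi_m^2$ are uniformly integrable, then $\xi_m\to\xi$ in $L_2$ \citep[Chapter~4]{kallenberg2002foundations}. Recall that nonnegative variables $\eta_m$ are uniformly integrable if and only if $\sup_m\mathbb{E}(\eta_m-M)_+\to0$ as $M\to\infty$. This property passes to constant multiples, finite sums, and smaller nonnegative variables.

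\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $\theta=0$ and $\sigma=1$: standardizing the data and noise, and replacing $g$ by $(g(\theta+\sigma\,\cdot)-\theta)/\sigma$, divides $\cv_\alpha$ by $\sigma^2$ and leaves $\nabla g(Y)$ unchanged. Let $\ep=\sqrt\alpha$ tend to zero along an arbitrary sequence with $\alpha\le\min(1,\beta)$. For $\om=\om^{(k)}$, put
\[
D_\ep=\frac{\om\tran\{g(Y+\ep\om)-g(Y)\}}{\ep},\qquad F_\ep=\|Y-g(Y+\ep\om)\|^2+2D_\ep.
\]
The $k$-th summand of $\cv_\alpha$ equals $F_\ep+2\om\tran(g(Y)-Y)/\ep$, and the last term sums to zero over $k$. So \eqref{eq:L2} follows once $F_\ep$ converges in $L_2$ to $F_0=\|Y-g(Y)\|^2+2D_0$, where $D_0=\om\tran\nabla g(Y)\om$.

\medskip
\noindent\emph{Step 1: almost sure convergence.} Almost surely,
\begin{equation}\label{eq:ftc}
\frac{g(Y+\ep\om)-g(Y)}{\ep}=\frac1\ep\int_0^\ep\nabla g(Y+s\om)\,\om\rd s\longrightarrow\nabla g(Y)\,\om.
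\end{equation}
The equality is Assumption~\ref{assump:g}, since $(Y,\ep\om)$ has a density. For the limit, fix $\om\ne0$. The moment assumption makes $\nabla g$ locally integrable on $\R^n$, hence on almost every line parallel to $\om$. Lebesgue's theorem gives the limit at almost every point of each such line, and so for almost every $Y$ by Fubini's theorem. Now \eqref{eq:ftc} implies both $g(Y+\ep\om)\to g(Y)$ and $D_\ep\to D_0$. Thus $F_\ep\to F_0$ almost surely.

\medskip
\noindent\emph{Step 2: uniform integrability.} Let $R=\|Y\|+\|\om\|$ and $A_\ep=\{\ep R^2\le1\}$. Outside $A_\ep$ we have $1/\ep<R^2$, so $|D_\ep|\le R^3\|g(Y+\ep\om)\|+R^3\|g(Y)\|$. Using $2ab\le a^2+b^2$, we get
\begin{equation}\label{eq:bound}
|F_\ep|\le\big\{2R^2+2R^6+\|g(Y)\|^2\big\}+3\|g(Y+\ep\om)\|^2+2\,\one_{A_\ep}|D_\ep|.
\end{equation}
We check that each of the three terms has uniformly integrable squares. The first is a fixed element of $L_2$. For the second, the density of $Y+\ep\om\sim\N(0,(1+\alpha)I_n)$ is at most $(1+\beta)^{n/2}$ times that of $Y_\beta$, so
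\begin{equation}\label{eq:ui1}
\mathbb{E}\big(\|g(Y+\ep\om)\|^4-M\big)_+\le(1+\beta)^{n/2}\,\mathbb{E}\big(\|g(Y_\beta)\|^4-M\big)_+.
\end{equation}
For the third, let $\varphi$ be the $\N(0,I_n)$ density and $0\le s\le\ep$. On $A_\ep$ we have $\|Y+s\om\|^2-\|Y\|^2\le\ep R^2\le1$, and hence $\varphi(Y)\le\sqrt e\,\varphi(Y+s\om)$. Therefore, for any measurable $h\ge0$,
\begin{equation}\label{eq:shift}
\EE{\one_{A_\ep}h(Y+s\om,\om)}\le\sqrt e\iint h(y+sw,w)\varphi(y+sw)\varphi(w)\rd y\rd w=\sqrt e\;\mathbb{E}\,h(Y,\om).
\end{equation}
Take $h(y,w)=((w\tran\nabla g(y)w)^2-M)_+$ with $M\geq0$. The equality in \eqref{eq:ftc} and Jensen's inequality give
\begin{equation}\label{eq:ui2}
\mathbb{E}\big(\one_{A_\ep}D_\ep^2-M\big)_+\le\frac1\ep\int_0^\ep\EE{\one_{A_\ep}h(Y+s\om,\om)}\rd s\le\sqrt e\;\mathbb{E}\big(D_0^2-M\big)_+.
\end{equation}
The right sides of \eqref{eq:ui1} and \eqref{eq:ui2} do not depend on $\ep$. They vanish as $M\to\infty$, by \eqref{eq:tail} and because $\mathbb{E}D_0^2\le\mathbb{E}\|\om\|^4\,\mathbb{E}\|\nabla g(Y)\|_F^2<\infty$. So the $F_\ep^2$ are uniformly integrable, and Vitali's theorem proves \eqref{eq:L2}.

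\medskip
\noindent\emph{Step 3: the variance of the limit.} The map $\xi\mapsto\EE{\Var{\xi\mid Y}}=\|\xi-\EE{\xi\mid Y}\|_{L_2}^2$ is continuous on $L_2$, so it remains to evaluate it at $\cv_0$. Let $H$ be the symmetric part of $\nabla g(Y)$. By \eqref{eq:scheme},
\[
\cv_0=\|Y-g(Y)\|^2+\frac{2}{K-1}Z\tran(P\otimes H)Z.
\]
For a fixed symmetric matrix $S$, diagonalization gives $\Var{Z\tran SZ}=2\tr(S^2)$. Since $\tr(P^2)=K-1$,
\[
\Var{\cv_0\mid Y}=\frac{8\tr(H^2)}{K-1}=\frac{4}{K-1}\left\{\|\nabla g(Y)\|_F^2+\tr(\nabla g(Y)^2)\right\}.
\]
Taking expectations proves \eqref{eq:main}.
\end{proof}

\subsection{Bias and irreducible variance}

The other two components of the mean squared error can be read off from \eqref{eq:L2}. Let $\SURE(g)=\|Y-g(Y)\|^2+2\sigma^2\tr(\nabla g(Y))$. The second limit below is that of \citet[Theorem~4.4]{liu2026cross}.

\begin{corollary}[Bias and irreducible variance]\label{cor:mse}
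Under Assumption~\ref{assump:g} and \eqref{eq:tail}, as $\alpha\to0$,
\[
\EE{\cv_\alpha}\to\PE(g),\qquad\Var{\EE{\cv_\alpha\mid Y}}\to\Var{\SURE(g)}.
\]
\end{corollary}

\begin{proof}
Conditional expectation is a contraction on $L_2$, so $\EE{\cv_\alpha\mid Y}\to\EE{\cv_0\mid Y}=\SURE(g)$ in $L_2$. Means and variances therefore converge. Finally, $\EE{\SURE(g)}=\PE(g)$ for weakly differentiable $g$ with $\mathbb{E}\|g(Y)\|^2$ and $\mathbb{E}\|\nabla g(Y)\|_F$ finite \citep{stein1981estimation}.
\end{proof}

\section{Necessity of the tail condition}
\label{sec:tail}

The next result shows that, under Assumption~\ref{assump:g}, the formula \eqref{eq:main} holds if and only if \eqref{eq:tail} does.

\begin{proposition}[Necessity]\label{prop:tail}
Suppose that $\mathbb{E}\|g(Y)\|^4<\infty$. If $\EE{\Var{\cv_\alpha\mid Y}}$ is finite for some $\alpha>0$, then \eqref{eq:tail} holds.
\end{proposition}

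Appendix~\ref{app:tail} contains the proof. We give two examples, both with $\theta=0$ and $\sigma=1$.

\begin{example}[The original statement needs \eqref{eq:tail}]
Let $n=1$ and $g(y)=e^{y^2/8}/(1+y^2)$. Then $g(y)^4e^{-y^2/2}=(1+y^2)^{-4}$ and $|g'(y)|\le2e^{y^2/8}$, so Assumption~\ref{assump:g} holds. For each $\beta>0$, however, $g(y)^4e^{-y^2/(2+2\beta)}\to\infty$ as $|y|\to\infty$. Thus \eqref{eq:tail} fails, and the reducible variance is infinite for all $\alpha>0$.
\end{example}

The omission can be traced to Lemma~D.1 of \citet{liu2026cross}, which assumes that $|\log p(x)-\log p(x')|\le L\|x-x'\|^2$ and is applied to a normal density $p$. This inequality forces $\log p$ to have zero derivative, so normal densities do not satisfy it.

\begin{example}[The Jacobian needs no inflated moment]
Let $n=2$ and $g(y)=(\cos u(y_1),\sin u(y_1))$, where $u'(t)=e^{t^2/4}/(1+t^2)$. Then $g$ is smooth and bounded, and $\|\nabla g(y)\|_F^2=e^{y_1^2/2}/(1+y_1^2)^2$. This is integrable under $\N(0,I_2)$, but not under $\N(0,(1+\beta)I_2)$ for any $\beta>0$. So $g$ is covered by the original statement and by Theorem~\ref{thm:main}, but not by Assumption~3.1 of \citet{chattopadhyay2026optimality}.
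\end{example}

\section{Concluding remarks}
\label{sec:conclusion}

The variance limit for antithetic cross-validation follows from differentiation along lines and the bound \eqref{eq:bound}. We close with two comments on scope.
\begin{enumerate}
\item[(1)] Steps 1 and 2 involve one fold at a time. Hence \eqref{eq:L2} holds for any noise vectors that are independent of $Y$, have $\N(0,\sigma^2I_n)$ marginals, and sum to zero. This includes all the antithetic schemes of \citet{chattopadhyay2026optimality}. Joint normality is used only in Step 3.
\item[(2)] Normality of $Y$ enters through the moments of $R$ and the density comparisons behind \eqref{eq:ui1} and \eqref{eq:shift}. We have not studied when such comparisons hold for the approximately normal sufficient statistics of \citet[Section~5]{liu2026cross}.
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:tail}}
\label{app:tail}

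\begin{proof}
As before, take $\theta=0$, $\sigma=1$ and $\ep=\sqrt\alpha$, now with $\alpha$ fixed. By hypothesis, $m(Y)=\EE{\cv_\alpha\mid Y}$ is almost surely finite and $\cv_\alpha-m(Y)\in L_2$. Put
\[
G=\frac1K\sum_{k=1}^K\|g(Y+\ep\om^{(k)})\|^2,\qquad
Q=\frac1K\sum_{k=1}^K\left\{\Big\|Y-\frac{\om^{(k)}}{\ep}\Big\|^2+\frac{\|\om^{(k)}\|^2}{\alpha}\right\}.
\]
Then $Q\in L_2$, and the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives
\begin{equation}\label{eq:compare}
|\cv_\alpha|\le2G+2Q,\qquad G\le2|\cv_\alpha|+2Q.
\end{equation}

We first control $m(Y)$ on an event where the noise is small. Let
\[
B=\Big\{\max_k\|\om^{(k)}\|\le(1+\|Y\|)^{-1}\Big\},\qquad p(Y)=\PP{B\mid Y}.
\]
On $B$ we have $\|Y+\ep\om^{(k)}\|^2-\|Y\|^2\le2\ep+\ep^2$ for every $k$. The change of variables in \eqref{eq:shift} then yields
\[
\EE{\one_B\|g(Y+\ep\om^{(k)})\|^4}\le e^{\ep+\ep^2/2}\,\mathbb{E}\|g(Y)\|^4<\infty.
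\]
Thus $\one_BG\in L_2$. By \eqref{eq:compare}, $\one_B\cv_\alpha\in L_2$, and hence $\one_Bm(Y)\in L_2$. In other words, $\EE{p(Y)m(Y)^2}<\infty$. Since $p\le1$ and $\cv_\alpha-m(Y)\in L_2$, it follows that $\EE{p(Y)\cv_\alpha^2}<\infty$. The second inequality in \eqref{eq:compare} now gives
\begin{equation}\label{eq:weighted}
\EE{p(Y)\,\|g(Y+\ep\om^{(1)})\|^4}\le K^2\,\EE{p(Y)G^2}<\infty.
\end{equation}

It remains to remove the weight. By \eqref{eq:scheme}, $\max_k\|\om^{(k)}\|\le\sqrt2\,\|Z\|$. The density of $Z$ is bounded below on the unit ball of $\R^{nK}$, so $p(y)\ge c(1+\|y\|)^{-nK}$ for some $c>0$. Fix $0<\delta<\min(1,\alpha)$, and let $Y'\sim\N(0,(1-\delta)I_n)$ be independent of $\om^{(1)}$. The ratio of the density of $Y'$ to $\varphi$ is a constant times $\exp\{-\delta\|y\|^2/(2-2\delta)\}$, which is at most a constant times $p(y)$. So \eqref{eq:weighted} implies $\mathbb{E}\|g(Y'+\ep\om^{(1)})\|^4<\infty$. As $Y'+\ep\om^{(1)}\sim\N(0,(1+\alpha-\delta)I_n)$, this is \eqref{eq:tail} with $\beta=\alpha-\delta$.
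\end{proof}

\end{document}
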